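# Computational limits of conformal prediction with coverage on all balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction intervals that inform individual decisions should be reliable in every sizeable group of similar individuals. Barber, Candès, Ramdas and Tibshirani showed that conformal prediction can cover on all Euclidean balls of probability at least $\delta$, without distributional assumptions and at nearly oracle length. Yet their method searches over all balls, which takes time exponential in the dimension $d$. They asked whether it can be computed or approximated efficiently. We settle this question in three results, with lower bounds that assume the subexponential hardness of continuous learning with errors. (1) We give a method that is valid on all balls for every distribution and sample size. For smooth sub-Gaussian features, it comes within $O(\varepsilon)$ of the oracle length in time $d^{O(1/\varepsilon^2)}$. (2) For arbitrary features, the answer is negative: no polynomial-time method improves on the trivial reduction to marginal coverage. (3) The exponent $2$ in $1/\varepsilon^2$ is optimal, already for Gaussian features.

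## 1 Introduction

Conformal prediction (CP) turns any regression model into intervals that contain a new outcome with probability $1-\alpha$. This probability is an average over the population, so it can conceal groups for which the intervals fail.

*Motivating example:* A hospital predicts the response to a drug from hundreds of measurements. Its intervals may cover 90% of all patients and almost none of the tenth who most resemble a given patient. The hospital would like 90% coverage in each such neighborhood, wherever it is centered.

Barber et al. (2021) formalized this as coverage conditional on every ball of probability at least $\delta$, and showed that it is statistically feasible. Their interval, however, is a supremum over balls. They expected that this supremum could be computed or approximated more efficiently, and left it as an open question (their Section 4.1).

The question is hard for three reasons. **Challenge (a):** Indicators of balls span an infinite-dimensional space, so they cannot all serve as calibration features. **Challenge (b):** A tractable substitute has an error that depends on the unknown distribution, about which the guarantee may assume nothing. **Challenge (c):** For a negative answer, it is not enough that badly covered balls are hard to find, since a method might cover all balls without finding any.

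Our construction resembles the way Schröder et al. (2024) treat continuous treatments. They replace the event that a continuous variable takes one exact value by a kernel. They then calibrate against the resulting class of tilts by augmented quantile regression, allowing for a bounded error in the tilt. We adopt this calibration, and our kernels act on the variable $\|X\|^2$: *once $\|X\|^2$ is held fixed, every ball is a half-space.* Kernels in $\|X\|^2$ times polynomials in $X$ therefore give a tractable class of tilts. We verify the error bound from the data instead of assuming it.

**Our contributions:** (1) We construct a distribution-free method for all balls that has nearly oracle length in polynomial time when the features are smooth (Theorems 4.3 and 4.4). (2) We determine the best length that polynomial time can guarantee for arbitrary features (Theorem 4.6 and Corollary 4.7). (3) We prove that the dependence of our running time on the accuracy is essentially optimal (Theorem 4.8).

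## 2 Related Work

**Conditional coverage:** Distribution-free coverage at every feature value is impossible with informative intervals (Vovk, 2012; Lei and Wasserman, 2014). Efficient relaxations protect a list of groups (Jung et al., 2023), a finite-dimensional space of tilts (Gibbs et al., 2025), or one fixed or random kernel center (Tibshirani et al., 2019; Hore and Barber, 2025). Recent analyses bound conditional coverage errors under regularity conditions (Conrad et al., 2026; Min et al., 2026). The augmented quantile regression and its monotone dual, used by Schröder et al. and by us, are due to Gibbs et al.

**Coverage on all balls:** Barber et al. (2021, Eq. (10)) consider all balls that contain the test feature and at least roughly $\delta n$ of the $n$ calibration points. Their radius $\hat q(x)$ is the largest conformal quantile over these balls. Direct evaluation takes time $n^{O(d)}$. They also prove that coverage on *all measurable sets* of probability $\delta$ admits only a trivial solution, recalled in Section 3.

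**Computational hardness:** Auditing subgroups is closely tied to agnostic learning (Kearns et al., 2018; Hébert-Johnson et al., 2018). For half-spaces, both are hard under lattice assumptions (Tiegel, 2023; Diakonikolas et al., 2023; Hsu et al., 2024; Huang and Juba, 2026). Our hard instances adapt those of Tiegel, including the monomial embedding. These works bound classification or auditing errors, and do not determine the length of valid intervals.

**Testing assumptions:** Checking the features before trusting a polynomial approximation (Kalai et al., 2008) is the idea of testable learning (Rubinfeld and Vasilyan, 2023; Gollakota et al., 2023a,b). Like Koehler and Wu (2025), we use the moment certificates of Diakonikolas et al. (2024). Our smoothness check is a form of score matching (Hyvärinen, 2005).

**Research gap:** For coverage on all balls, we know of no earlier polynomial-time method that beats the trivial solution, and of no computational lower bound on length.

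## 3 Problem formulation

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $|C|$ for Lebesgue measure, and $\partial_v$ for the derivative in direction $v$. Unnumbered constants may change from line to line.

**Setting:** Let $(X_i,Y_i)$, $i=1,\dots,N$, be i.i.d. from $P$ on $\mathbb R^d\times\mathcal Y$, where $d\ge2$ and $\mathcal Y$ is an interval. The first $n=N-1$ points are observed, and the last is the test point. We write $P_N$ for the average over all $N$ points. A model $\phi:\mathbb R^d\to\mathcal Y$, fitted on separate data, gives scores $S_i=|Y_i-\phi(X_i)|$.

A *method* is a possibly randomized algorithm that chooses $n$, reads the data and a pair $(x,y)$, and decides whether $y\in C(x)\subseteq\mathcal Y$. Its running time includes reading the data. The lower bounds apply to all methods, whether or not they use scores. As is customary, we suppress the rounding of real inputs.

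**Our objective:** Fix $\alpha,\delta\in(0,1)$. A method is *ball-valid* if
$$
P\big(Y_N\in C(X_N)\mid X_N\in B\big)\ge1-\alpha \tag{1}
$$
for every $P$ and every closed ball $B$ with $P(X\in B)\ge\delta$. We seek fast ball-valid methods with small expected length.

**What must an efficient method beat?** Fix $t\in[0,\alpha]$. The *trivial method* returns $\emptyset$ with probability $t$, and otherwise runs marginal CP with miscoverage $\delta(\alpha-t)/(1-t)$. It satisfies (1) for every set of probability at least $\delta$ (Barber et al., 2021, Lemma 2).

Suppose $Y\sim Q$ is independent of $X$, and let $L_Q(a)$ be the least length of a set of $Q$-probability $1-a$. The oracle length is $L_Q(\alpha)$. With the best score and the best $t$, the length of the trivial method tends to
$$
\Lambda_Q:=\inf_{0\le t\le\alpha}\,(1-t)\,L_Q\!\Big(\frac{\delta(\alpha-t)}{1-t}\Big).
$$
Our running example is the law $\triangle$ with density $1-|y|$ on $[-1,1]$. Here $L_\triangle(a)=2(1-\sqrt a)$, and Cauchy–Schwarz gives $\Lambda_\triangle>L_\triangle(\alpha)$.

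## 4 CP intervals with coverage on all balls

**Scenarios:** Validity is always required for every $P$. The two scenarios differ in the distributions for which the intervals must also be short.

1. **Smooth features** (Section 4.1). *Example:* Sub-Gaussian patient characteristics are recorded with Gaussian measurement error.
2. **Arbitrary features** (Section 4.2). *Example:* The features are the normalized output of a nonlinear embedding.

**High-level outline:** For a linear space $\mathcal G$ of tilts and a level $a\in(0,1)$, consider the linear program
$$
\max_{\eta\in[0,1]^N}\ \sum_{i=1}^N(\eta_i-a)S_i
\quad\text{s.t.}\quad \sum_{i=1}^N(\eta_i-a)f(X_i)=0\ \ \text{for all } f\in\mathcal G. \tag{2}
$$
It is dual to the augmented quantile regression
$$
\min_{f\in\mathcal G}\ \sum_{i=1}^N\ell_a\big(S_i-f(X_i)\big),\qquad \ell_a(s)=(1-a)s_++a(-s)_+ . \tag{3}
$$
The two values agree. For every maximizer $\eta$ and minimizer $\hat f$, we have $\eta_i=1$ if $S_i>\hat f(X_i)$ and $\eta_i=0$ if $S_i<\hat f(X_i)$. We define
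$$
C(x):=\{y\in\mathcal Y:\ \text{with }(X_N,Y_N)=(x,y),\text{ some maximizer of (2) has }\eta_N<1\}. \tag{4}
$$
The constraints in (2) control miscoverage on every set whose indicator is close to $\mathcal G$ on the sample. We thus need a small space $\mathcal G$ and a fast check that it is close to all balls at once.

### 4.1 Scenario 1: Smooth features

**Assumption 1.** *For a given $J\ge1$ and every unit vector $v$:*

*(i) $\mathbb E(v\cdot X)^p\le p^{p/2}$ for all even $p$;*

*(ii) $X$ has a positive $C^1$ density $\rho$ with $\mathbb E(v\cdot\nabla\log\rho(X))^2\le J$;*

*(iii) $\|X\|^2$ has a density bounded by $J/\sqrt d$.*

Part (i) says that $X$ is sub-Gaussian and fixes its scale. For $d\ge4$, parts (ii) and (iii) hold with $J=\max(1,\sigma^{-2})$ whenever $X=X_0+\sigma G$, where $X_0$ is arbitrary and $G$ is an independent standard Gaussian. Indeed, $\nabla\log\rho(X)=-\mathbb E[G\mid X]/\sigma$. Given $X_0$, the variable $\|X\|^2/\sigma^2$ has an independent $\chi^2_{d-1}$ summand, whose density is at most $d^{-1/2}$.

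We use Theorem 1.6 of Diakonikolas et al. (2024), applied to $X$ times a random sign. It gives an absolute integer $C_0\ge4$ such that, under (i) and for every $k\ge1$,
$$
(C_0k/4)^k\|v\|^{2k}-\mathbb E(v\cdot X)^{2k}\ \text{ is a sum of squares of polynomials in } v. \tag{5}
$$

**Tilts** (→ Challenge (a)): Choose $\varepsilon\in(0,\alpha)$ and set
$$
\beta=\alpha-\varepsilon,\quad M=\lceil\sqrt J\rceil+11,\quad T=\Big\lceil\frac{202M}{\varepsilon\delta}\Big\rceil,\quad k=30C_0T^2,\quad R=dT,\quad \gamma=\frac{9^{-T}}{R+1}.
$$
Let $\chi(u)=1-3u^2+2|u|^3$ on $[-1,1]$ and $\chi=0$ elsewhere. We smooth the events $\|x\|^2=j$ into
$$
h_j(x)=\chi\big(\min(\|x\|^2,R)-j\big),\qquad j=0,\dots,R.
$$
These functions are nonnegative and $C^1$, and they sum to one. With $\psi(x)=(1,x,x^{\otimes2},\dots,x^{\otimes k})$, define
$$
\mathcal F:=\Big\{\sum_{j=0}^R h_jf_j:\ f_j=\theta_j\cdot\psi\Big\},\qquad \dim\mathcal F\le D:=2(R+1)d^k .
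$$

**Checks** (→ Challenge (b)): We test three conditions on $X_1,\dots,X_N$.

- **(C1)** $N\ge T^2$, $P_N\,xx^\top\preceq3I$, and no interval of length $4T^2$ contains more than $N/T$ of the values $\|X_i\|^2$.
- **(C2)** Some symmetric matrix $Z\preceq(C_0k)^kI$ satisfies $(v^{\otimes k})^\top Zv^{\otimes k}=P_N(v\cdot x)^{2k}$ for all $v$.
- **(C3)** For all unit $v$ and all $f_j=\theta_j\cdot\psi$,
$$
\Big(P_N\sum_jh_j\,\partial_vf_j\Big)^2\le M^2\Big(P_N\sum_jh_jf_j^2+\gamma\sum_j\|\theta_j\|^2\Big).
$$

Condition (C2) is a semidefinite program, and (C3) is an eigenvalue bound. **Our method** returns (4) with $(\mathcal G,a)=(\mathcal F,\beta)$ if the checks pass. Otherwise, it uses the constant functions and $a=\beta\delta$. Supplement A gives the algorithm.

**Lemma 4.1.** *If the checks pass, then every closed ball $B$ has some $f\in\mathcal F$ with $P_N|\mathbf 1_B-f|\le\varepsilon\delta/2$.*

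**Lemma 4.2.** *Under Assumption 1 and for $d\ge64J^2T^6$, the checks fail with probability at most $d^{Ck}/N$, where $C$ is an absolute constant.*

Both lemmas are proved in Supplement B.1.

**Theorem 4.3 (Validity for every distribution).** *Our method is ball-valid for all $n$, $d$, $J$ and $\varepsilon$, whether or not Assumption 1 holds. Its running time is polynomial in $n$ and $(dk)^k$, where $k=O(J/(\varepsilon\delta)^2)$.*

*Proof.* The details are in Supplement B.2. Exchangeability turns miscoverage on $B$ into an average over the $N$ points. Lemma 4.1 lets us replace $\mathbf 1_B$ by a tilt, for which the constraint in (2) applies. The margin $\varepsilon$ absorbs the replacement error. ∎

Let $q_a(x)$ be the $(1-a)$-quantile of the score given $X=x$.

**Theorem 4.4 (Nearly oracle length for smooth features).** *Let $\mathcal Y=[-1,1]$, let Assumption 1 hold, and suppose the score has a conditional density. There are absolute constants $C_1,C$ such that the following holds for $d\ge64J^2T^6$ and $n\ge d^{C_1k}$.*

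*(a) On every ball of probability at least $\delta$, the coverage lies in $[1-\alpha,\,1-\alpha+2\varepsilon]$.*

*(b) If the conditional density is at least $\lambda$ on $[q_\alpha(x),q_\alpha(x)+2\lambda]$ for all $x$, and $\varepsilon\le\lambda^2$, then*
$$
\mathbb E|C(X_N)|\le2\,\mathbb Eq_\alpha(X)+C\lambda^{-3/2}\big(\varepsilon+\sqrt\zeta\big),\qquad \zeta:=\inf_{f\in\mathcal F}\mathbb E|q_\beta(X)-f(X)|.
$$

*Proof.* See Supplement B.3. ∎

The term $2\,\mathbb Eq_\alpha(X)$ is the length of the oracle interval $\phi(x)\pm q_\alpha(x)$. If $Y$ equals $\phi^*(X)$ plus independent noise, then $\zeta\le\mathbb E|\phi(X)-\phi^*(X)|$. With an accurate model and fixed $\delta$, $J$ and $\lambda$, the excess length is therefore $O(\varepsilon)$ in time $d^{O(1/\varepsilon^2)}$.

### 4.2 Scenario 2: Arbitrary features

Let $w\in\mathbb R^m$ be a unit vector. Draw $G\sim\mathcal N(0,I_m)$ and $\xi\sim\mathcal N(0,m^{-2})$ independently, and set
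$$
V=2\sqrt m\;w\cdot G,\qquad U=(V+\xi)\bmod1 .
$$
Let $\mathcal D_w$ be the law of $(G,U)$. Let $\mathcal D_0$ be the law under which $U$ is instead uniform on $[0,1)$ and independent of $G$.

**Assumption 2.** *Let $w$ be drawn once, uniformly from the sphere. For every $b<1$, every algorithm with running time $2^{m^b}$ distinguishes samples of $\mathcal D_w$ from samples of $\mathcal D_0$ with advantage at most $m^{-2}$ for all large $m$.*

This is the subexponential hardness of continuous learning with errors. Bruna et al. (2021) base the hardness of this problem on worst-case lattice problems by a quantum reduction. Tiegel (2023) uses it in subexponential form.

An *encoding* is a possibly randomized map from $(g,u)$ to a data point $(x,y)$. Let $\mu(g,u)$ be the probability that a method misses the encoding of $(g,u)$ when its data are encoded samples of $\mathcal D_0$. The next lemma shows that a fast method must protect the half-spaces of $\mathcal D_w$ even when its data come from $\mathcal D_0$ (→ Challenge (c)).

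**Lemma 4.5.** *Let Assumption 2 hold. Suppose a ball-valid method and an encoding run in time $2^{m^b}$ for some $b<1$. For each $w$, let $H_w$ be an event of probability greater than $\delta$, determined by $V$, that almost surely coincides with the encoded $X$ lying in some open half-space. Then, for all large $m$,*
$$
\mathbb E\big[\mathbf 1_{H_w}\,(\mu(G,U)-\alpha)\big]\le2/m,
$$
*where $w$ is uniform and $(G,U)\sim\mathcal D_w$.*

*Proof.* See Supplement B.1. ∎

**Theorem 4.6 (The trivial method is optimal for arbitrary features).** *Let Assumption 2 hold, and let $Q$ be a law on $\mathcal Y$ with a density and an efficiently computable quantile function. There are dimensions $d_m\to\infty$ and feature laws $\Pi_m$ on the unit sphere of $\mathbb R^{d_m}$ with the following property. Every ball-valid method that runs in time $d^{(\log d)^\kappa}$ for some $\kappa<1$, and in particular every polynomial-time one, satisfies*
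$$
\liminf_{m\to\infty}\ \mathbb E_{\Pi_m\otimes Q}|C(X_N)|\ \ge\ \Lambda_Q .
$$

*Proof.* The details are in Supplement B.4. We encode so that half-spaces imitate arbitrary events about the outcome. Lemma 4.5 then forces coverage on every outcome event of probability $\delta$, which requires length $\Lambda_Q$. ∎

The bound $\Lambda_Q$ is the one that Barber et al. (2021, Theorem 2) prove for coverage on all measurable sets. For efficient methods and worst-case features, restricting attention to balls thus gains nothing.

**Corollary 4.7.** *Under Assumption 2, no polynomial-time algorithm approximates the radius $\hat q(x)$ of Barber et al. on all inputs to a fixed additive error $c<(\Lambda_\triangle-L_\triangle(\alpha))/4$.*

*Proof.* Take $\mathcal Y=[-1,1]$, $Q=\triangle$, $\phi=0$ and $n=d^2$. Products of a ball and a half-line have VC dimension $O(d)$. Under $\Pi_m\otimes\triangle$, the quantiles over all balls in their supremum therefore converge uniformly in probability to $1-\sqrt\alpha$. Adding $c$ to the approximation gives a radius of at least $\hat q(x)$, which is ball-valid by their Theorem 3. Its expected length is at most $L_\triangle(\alpha)+4c+o(1)$, contradicting Theorem 4.6. ∎

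Lemma 4.5 also limits the running time in Scenario 1.

**Theorem 4.8 (Optimality of the exponent).** *Let Assumption 2 hold, and let $\mathcal Y=[-1,1]$, $\delta<1/2$, $\kappa<2$ and $p>2$. There is no ball-valid method that, for all small $\varepsilon$ and all $d\ge\varepsilon^{-p}$, runs in time $d^{O(\varepsilon^{-\kappa})}$ and has expected length at most $L_\triangle(\alpha)+\varepsilon$ under $\mathcal N(0,I_d)\otimes\triangle$.*

*Proof.* See Supplement B.5. ∎

Theorem 4.4 applies to this distribution with $J=1$, $\phi=0$, $\zeta=0$ and $\lambda=\sqrt\alpha/4$. It attains $\kappa=2$ for every $p>6$.

## 5 Comparison of methods

We run no experiments. The table evaluates the results above for $\alpha=\delta=0.1$ and $Y\sim\triangle$ independent of $X$. Entries are limiting expected lengths. The oracle length is $1.368$, and the whole outcome range has length $2$.

| Ball-valid method | Time | Gaussian features | Features $\Pi_m$ |
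|---|---|---|---|
| Trivial | polynomial | $1.754$ | $1.754$ |
| Barber et al. (2021) | $n^{O(d)}$ | $1.368$ | $1.368$ |
| Section 4.1 | $d^{O(1/\varepsilon^2)}$ | $1.368+O(\varepsilon)$ | $\ge1.754$ |
| Any method | polynomial | $\ge1.368$ | $\ge1.754$ |

## 6 Discussion

**Limitations:** The lower bounds are conditional on Assumption 2. Theorem 4.6 excludes polynomial and mildly superpolynomial time, but not all subexponential time. We do not show that the dependence of $k$ on $\delta$ and $J$ is optimal. Theorem 4.4 needs $d$ above a threshold that depends on $\varepsilon$, $\delta$ and $J$. Below it, enumeration is already polynomial in $n$ for fixed parameters.

**Considerations for practical application:** Our constants are far too large for direct use. A wrong choice of $J$ or of the feature scale can lengthen the intervals, but it cannot invalidate them.

**Conclusion:** For arbitrary features, short intervals with coverage on all balls cannot be computed efficiently. For smooth sub-Gaussian features they can, in time $d^{O(1/\varepsilon^2)}$, while validity remains distribution-free.

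## A Algorithm

Let $\Sigma(x)$ be block diagonal with blocks $h_j\psi\psi^\top$, and let $W(x)$ stack the matrices $h_j\nabla\psi$, where $\nabla\psi$ is the Jacobian. With $\theta=(\theta_j)_j$,
$$
\theta^\top\Sigma\theta=\sum_jh_jf_j^2,\qquad \theta^\top Wv=\sum_jh_j\,\partial_vf_j .
$$

**Algorithm 1.** *Input:* calibration data and a pair $(x,y)$.

1. Set $(X_N,Y_N)=(x,y)$ and check (C1).
2. Check (C2) by minimizing the top eigenvalue of $Z$ subject to its linear constraints.
3. Check (C3) in the equivalent form $(P_NW)^\top(P_N\Sigma+\gamma I)^{-1}(P_NW)\preceq M^2I$.
4. Select $(\mathcal G,a)$, solve (2), and minimize $\eta_N$ over the maximizers. Accept $y$ if this minimum is below $1$.

**Computational complexity:** All programs have size polynomial in $n$ and $(dk)^k$. Step 2 needs only an approximate deterministic solver. It must accept when the minimum is at most $(C_0k)^k/2$ and reject when it exceeds $(C_0k)^k$. The solver sees only sample moments, so the checks do not depend on the order of the data.

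**Shape of the output:** Let $\eta$ and $\eta'$ be maximizers for imputed scores $s<s'$. Adding the two optimality inequalities gives $(s'-s)(\eta'_N-\eta_N)\ge0$. Hence $C(x)$ is an interval around $\phi(x)$, intersected with $\mathcal Y$, and bisection finds its radius.

## B Proofs

### B.1 Proofs of the supporting lemmas

**Proof of Lemma 4.1.** *Step 1: A smoothed step function.* The function
$$
K(u)=\frac3{8\pi}\Big(\frac{\sin(u/4)}{u/4}\Big)^4
$$
is a probability density with $K\ge1/10$ on $[-1,1]$. Let $\Psi$ be its distribution function. The Fourier transform of $K$ is supported in $[-1,1]$, so $|\Psi^{(l)}|\le1$ for all $l\ge0$. Integrating the tail gives $|\Psi(u)-\mathbf 1\{u>0\}|\le11/|u|^3$.

Fix a unit vector $v$ and arbitrary reals $\tau_0,\dots,\tau_R$, and put $u_j=T(v\cdot x-\tau_j)$. Let $f_j(x)$ be the degree-$k$ Taylor polynomial at $0$ of $s\mapsto\Psi(T(s-\tau_j))$, evaluated at $s=v\cdot x$. Its $l$-th coefficient is at most $T^l/l!$ in absolute value. Thus $f_j=\theta_j\cdot\psi$ with $\|\theta_j\|\le3^T$, and $\gamma\sum_j\|\theta_j\|^2\le1$.

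With $r(x)=(T|v\cdot x|)^k/k!$, Taylor's theorem and (C2) give
$$
|f_j-\Psi(u_j)|\le2r,\qquad|\partial_vf_j-TK(u_j)|\le Tr,\qquad P_Nr^2\le\Big(\frac{e^2C_0T^2}{k}\Big)^k\le4^{-k}\le T^{-2}. \tag{6}
$$

*Step 2: Slabs contain few points.* By (6) and (C3),
$$
T\,P_N\sum_jh_jK(u_j)\le M\sqrt{(1+2/T)^2+1}+1\le2M .
$$
Hence, for every choice of $v$ and $\tau_0,\dots,\tau_R$,
$$
P_N\sum_jh_j\mathbf 1\{|u_j|\le1\}\le20M/T. \tag{7}
$$

Write the ball with center $c$ as $B=\{x:\|x\|^2+t\le2c\cdot x\}$. By (C1), the fraction of points with $\|x\|^2>R$ is at most $3d/R=3/T$.

*Step 3: Centers with $\|c\|\ge T/2$.* Take $v=c/\|c\|$ and $\tau_j=(j+t)/(2\|c\|)$. Suppose $\|x\|^2\le R$ and $h_j(x)>0$. Then $(\|x\|^2+t)/(2\|c\|)$ differs from $\tau_j$ by less than $1/T$. So $\mathbf 1_B(x)=\mathbf 1\{u_j>0\}$ whenever $|u_j|\ge1$, and therefore
$$
|\mathbf 1_B(x)-\Psi(u_j)|\le\min(1,11/|u_j|^3).
$$
Apply (7) with thresholds $\tau_j+2l/T$ for each $l\in\mathbb Z$, and note that $3+22\sum_{l\ge2}(2l-1)^{-3}\le5$. For $f=\sum_jh_jf_j$ we obtain
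$$
P_N|\mathbf 1_B-f|\le\frac{100M}T+\frac3T+2P_Nr\le\frac{101M}T\le\frac{\varepsilon\delta}2 .
$$

*Step 4: Centers with $\|c\|<T/2$.* Take $f=\sum_{j\le-t}h_j$, which has values in $[0,1]$. We have $f(x)=\mathbf 1_B(x)$ whenever
$$
\|x\|^2\le R,\qquad |2c\cdot x|\le T^2,\qquad \big|\|x\|^2+t\big|>2T^2 .
$$
By (C1), these conditions fail on fractions at most $3/T$, $3/T^2$ and $1/T$ of the points. The total is at most $7/T\le\varepsilon\delta/2$. ∎

**Proof of Lemma 4.2.** Consider the four matrices $xx^\top$, $x^{\otimes k}(x^{\otimes k})^\top$, $\Sigma(x)$ and $W(x)$. By (i), $\mathbb E\|X\|^{4k}\le(4kd)^{2k}$, and we have $k\le Cd$. So each matrix has expected squared Frobenius norm at most $d^{Ck}$. Also $1/\gamma\le d^{Ck}$. By Chebyshev's inequality, outside an event of probability $d^{Ck}/N$, all four sample means are within $\gamma/2$ of their expectations in Frobenius norm. We assume this from now on. We may also assume $N\ge T^2$, since the claim is otherwise trivial.

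*(C1).* Since $\mathbb EXX^\top\preceq2I$, the matrix bound holds. By (iii), $\|X\|^2$ falls in a given interval of length $4T^2$ with probability at most $4T^2J/\sqrt d\le1/(2T)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the interval condition fails with probability at most $2e^{-N/(8T^2)}\le16T^2/N$.

*(C2).* By (5), the form $\mathbb E(v\cdot X)^{2k}$ is represented by a matrix $Z_0\preceq(C_0k/4)^kI$. Then $Z_0+(P_N-P)\,x^{\otimes k}(x^{\otimes k})^\top$ represents the sample form. Its top eigenvalue is at most $(C_0k/4)^k+1\le(C_0k)^k/2$.

*(C3).* For $u\in[0,1)$, we have $\chi'(u)^2/\chi(u)=36u^2/(1+2u)\le12u$. Summing over the two active kernels gives $\sum_j(\partial_vh_j)^2/h_j\le48(v\cdot x)^2$, with $0/0=0$. The expectation of this sum is at most $96$. The function $\rho h_jf_j$ and its derivative are integrable, so integration by parts and Cauchy–Schwarz give
$$
|\theta^\top(\mathbb EW)v|=\Big|\mathbb E\sum_jf_j\,\big(h_j\,v\cdot\nabla\log\rho+\partial_vh_j\big)\Big|\le(\sqrt J+10)\sqrt{\theta^\top(\mathbb E\Sigma)\theta}.
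$$
Replacing $\mathbb EW$ by $P_NW$ adds at most $\sqrt{\gamma/2}\,\|\theta\|$. Moreover,
$$
\theta^\top(P_N\Sigma+\gamma I)\theta\ge\theta^\top(\mathbb E\Sigma)\theta+\tfrac\gamma2\|\theta\|^2 .
$$
Since $M\ge\sqrt J+11$, (C3) follows. ∎

**Proof of Lemma 4.5.** Define $\mu_w$ like $\mu$, but with data encoded from $\mathcal D_w$. An open half-space is an increasing union of closed balls. So (1) extends to open half-spaces of probability greater than $\delta$. Applying this to the encoding of $\mathcal D_w$ gives
$$
\mathbb E[\mathbf 1_{H_w}(\mu_w(G,U)-\alpha)]\le0 .
$$
It remains to show that $\mathbb E|\mu_w(G,U)-\mu(G,U)|\le2/m$ for large $m$.

Consider the following test. Draw one point $(G,U)$ from the unknown source. Estimate the probability of missing its encoding twice, each time from $m^3$ independent runs of the method. The first estimate uses fresh data from the source, and the second uses simulated data from $\mathcal D_0$. Reject $\mathcal D_0$ if the estimates differ by more than $1/(2m)$. The test runs in time $2^{m^{b'}}$ for some $b'<1$.

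By Hoeffding's inequality, both estimates are accurate to $1/(4m)$ except with probability $4e^{-m/8}$. This bounds the rejection probability under $\mathcal D_0$. If $\mathbb E|\mu_w-\mu|>2/m$, then $|\mu_w-\mu|>1/m$ with probability at least $1/m$. The advantage is then at least $1/m-8e^{-m/8}$. Assumption 2 allows this for only finitely many $m$. ∎

Both lower bounds also need the law of a single observation when $w$ is uniform.

**Lemma B.1.** *(a) For every $w$, the density of $V\bmod1$ is $1+O(m^{-1/2})$ uniformly.*

*(b) Let $w$ be uniform and $\sqrt m/2\le\|g\|\le2\sqrt m$. Given $G=g$ and the sign of $V$, the density of $U$ is $1+O(m^{-1/2})$ uniformly. For large $m$, its density $\omega_g$ given $G=g$ and $V>0$ satisfies $\int_0^\alpha\omega_g\ge\alpha+c/\sqrt m$, where $c>0$ depends only on $\alpha$.*

*Proof.* Suppose $V$ has an even density $\pi$ that is nonincreasing on $[0,\infty)$. Given $V>0$, the density of $V\bmod1$ is $\tilde\omega(u)=2\sum_{j\ge0}\pi(u+j)$. It is nonincreasing, integrates to one, and has $\tilde\omega(0)-\tilde\omega(1)=2\pi(0)$. Thus $|\tilde\omega-1|\le2\pi(0)$. The same bound holds given $V<0$, and it is preserved by adding $\xi$ modulo $1$. Taking $V\sim\mathcal N(0,4m)$ proves (a).

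Given $G=g$, the density of $V$ is
$$
\pi(s)=\pi(0)\Big(1-\frac{s^2}{4m\|g\|^2}\Big)_+^{(m-3)/2},\qquad \pi(0)\asymp\|g\|^{-1}\asymp m^{-1/2}.
$$
This proves the first claim in (b). For $m\ge10$, the function $\varphi=-\pi'/\pi(0)$ is a unimodal probability density on $[0,\infty)$ with $\sup\varphi=O(m^{-1/2})$. The function
$$
\Theta(s)=\int_0^s(\mathbf 1\{z\bmod1<\alpha\}-\alpha)\,dz
$$
is $1$-periodic with mean $\alpha(1-\alpha)/2$. The antiderivative of $\Theta$ minus its mean is bounded by $1$, and $\int|\varphi'|\le2\sup\varphi$. Integrating by parts twice,
$$
\int_0^\alpha\tilde\omega-\alpha=2\int_0^\infty\pi\,\Theta'=2\pi(0)\int_0^\infty\varphi\,\Theta=\pi(0)\big(\alpha(1-\alpha)+O(m^{-1/2})\big).
$$
Adding $\xi$ changes the left side by at most $2\,\mathbb E|\xi|\,\sup|\tilde\omega-1|\le4\pi(0)/m$. ∎

### B.2 Proof of Theorem 4.3

Let $I_i$ indicate that every maximizer of (2) has $\eta_i=1$. Then $I_N=\mathbf 1\{Y_N\notin C(X_N)\}$, and $I_i\le\eta_i$ for every maximizer. The checks and the set of maximizers treat the $N$ points symmetrically. Hence
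$$
P\big(Y_N\notin C(X_N),\,X_N\in B\big)=\mathbb E\Big[\frac1N\sum_i\mathbf 1_B(X_i)I_i\Big]. \tag{8}
$$

Let $E$ be the event that the checks pass. On $E$, take $f$ from Lemma 4.1. The constraint in (2) gives
$$
\Big|\frac1N\sum_i\mathbf 1_B(X_i)(\eta_i-\beta)\Big|=\Big|\frac1N\sum_i(\mathbf 1_B-f)(X_i)(\eta_i-\beta)\Big|\le\frac{\varepsilon\delta}2 . \tag{9}
$$
Off $E$, we have $N^{-1}\sum_i\eta_i=\beta\delta\le\beta P(B)$. So (8) is at most
$$
\beta\,\mathbb E[\mathbf 1_EP_N(B)]+\frac{\varepsilon\delta}2+\beta P(B)P(E^c)=\beta P(B)+\frac{\varepsilon\delta}2+\beta\operatorname{Cov}\big(\mathbf 1_E,P_N(B)\big).
$$
If $N<T^2$, then $E$ is empty and the covariance vanishes. Otherwise it is at most $1/(4\sqrt N)\le\varepsilon\delta/2$. Therefore (8) is at most $\beta P(B)+\varepsilon\delta\le\alpha P(B)$. The running time was established in Supplement A. ∎

### B.3 Proof of Theorem 4.4

By Lemma 4.2, we can choose $C_1$ so that
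$$
P(E^c)+D/N\le1/d\le(\varepsilon\delta/2)^4 .
$$
In this proof, $\eta$, $\hat f$ and $I_i$ refer to (2) and (3) with $(\mathcal F,\beta)$, whether or not the checks pass. On $E$ they agree with our method.

Given the features, any $D+1$ scores have a joint density. The values of $\mathcal F$ at the corresponding features form a proper subspace of $\mathbb R^{D+1}$. So, almost surely, $S_i=\hat f(X_i)$ for at most $D$ indices. For all other indices, $I_i=\eta_i$.

**Part (a).** By exchangeability and (9),
$$
P\big(Y_N\notin C(X_N),\,X_N\in B\big)\ge\beta P(B)-P(E^c)-\frac{\varepsilon\delta}2-\frac DN\ge(\alpha-2\varepsilon)P(B).
$$
The other inequality is Theorem 4.3.

**Part (b).** Write $q=q_\beta$, $q_i=q(X_i)$ and $\eta_i^*=\mathbf 1\{S_i>q_i\}$. We have $q_\alpha\le q\le q_\alpha+\varepsilon/\lambda$, so the conditional density is at least $\lambda$ on $[q,q+\lambda]$. For any fixed $f\in\mathcal F$, duality and the constraint in (2) give
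$$
\begin{aligned}
\sum_i(S_i-q_i)_+(1-\eta_i)&\le\sum_i(S_i-q_i)(\eta_i^*-\eta_i)\\
&=\sum_i\ell_\beta(S_i-q_i)-\sum_i\ell_\beta\big(S_i-\hat f(X_i)\big)+\sum_i\big(q_i-f(X_i)\big)(\eta_i-\beta).
\end{aligned}
$$
Scores lie in $[0,2]$, so clipping $\hat f$ to $[0,2]$ does not increase its loss. The clipped class is a bounded VC-subgraph class of index $O(D)$. Since $\ell_\beta$ is $1$-Lipschitz, the expected uniform deviation between sample and population losses over this class is at most $C\sqrt{D/N}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

The function $q$ minimizes the population loss among all functions. Taking expectations, using exchangeability, and optimizing over $f$,
$$
\Gamma:=\mathbb E\big[(S_N-q_N)_+(1-I_N)\big]\le C\sqrt{D/N}+\zeta+2D/N\le C\varepsilon^2+\zeta .
$$

Let $S^*$ be the supremum of the imputed scores in $[0,2]$ for which $I_N=0$, with $\sup\emptyset=0$. It depends only on the calibration data and $X_N$. By Supplement A, $S_N<S^*$ implies $I_N=0$. Integrating over $S_N$ gives
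$$
\Gamma\ge\frac\lambda2\,\mathbb E\big[\min\{(S^*-q_N)_+,\lambda\}^2\big].
$$
Since $\lambda\le1$ and $S^*\le2$, we have $(S^*-q_N)_+\le(2/\lambda)\min\{(S^*-q_N)_+,\lambda\}$. Hence $\mathbb E(S^*-q_N)_+\le(2/\lambda)\sqrt{2\Gamma/\lambda}$. The claim follows from $|C(X_N)|\le2S^*+2\cdot\mathbf 1_{E^c}$. ∎

### B.4 Proof of Theorem 4.6

**Encoding.** Let $\Phi(g)$ list all monomials in $g\in\mathbb R^m$ of degree at most $k_m=\lceil\sqrt m\log^2m\rceil$, including the constant. Let $F$ be the distribution function of $Q$. Encode
$$
X=\Phi(G)/\|\Phi(G)\|,\qquad Y=F^{-1}(U),
$$
and let $\Pi_m$ be the law of $X$. Under $\mathcal D_0$, the encoded law is $\Pi_m\otimes Q$. The dimension satisfies $\log d_m=O(\sqrt m\log^3m)$. Thus the method and the encoding run in time $2^{m^b}$ for some $b<1$, and Lemma 4.5 applies.

**Half-spaces imitate outcome events.** Fix a finite union $A\subset(0,1)$ of open intervals with $|A|>\delta$, and let
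$$
H_w=\{V\bmod1\in A,\ |V|<\sqrt m\log m\}.
$$
This event says that $V$ lies in one of $O_A(\sqrt m\log m)$ disjoint intervals $(a_i,b_i)$. Equivalently, $-\prod_i(V-a_i)(V-b_i)>0$. For large $m$, this polynomial in $G$ has degree at most $k_m$. So $H_w=\{\theta\cdot X>0\}$ for some $\theta\ne0$.

The events $H_w$ and $\{U\in A\}$ differ only if $|V|\ge\sqrt m\log m$, or if $V\bmod1$ is within $|\xi|$ of an endpoint of $A$ on the circle. By Lemma B.1(a), this has probability $o(1)$, and $P(H_w)\to|A|>\delta$. By Lemma B.1(b), the law of one observation $(G,U)$, averaged over $w$, is within $o(1)$ of $\mathcal D_0$ in total variation.

Let $\nu_m(y)$ be the probability that $y\notin C(X_N)$ under $\Pi_m\otimes Q$. Lemma 4.5 now yields
$$
\int_{\{F(y)\in A\}}(\nu_m-\alpha)\,dQ\le o(1). \tag{10}
$$

**Passing to the limit.** Choose a subsequence along which the lengths $\int_{\mathcal Y}(1-\nu_m)\,dy$ tend to their lower limit and $\nu_m$ converges weak-$*$ in $L^\infty(\mathcal Y)$ to some $\nu$ with values in $[0,1]$. By restricting to bounded intervals, we see that the lower limit is at least $\int(1-\nu)\,dy$. The sets in (10) approximate, in $Q$-measure, every measurable $A'$ with $Q(A')\ge\delta$. Hence $\int_{A'}\nu\,dQ\le\alpha Q(A')$ for all such $A'$.

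**Length bound.** Since $Q$ has no atoms, there are $t\in[0,1]$ and $A'$ with $Q(A')=\delta$ such that, $Q$-almost everywhere, $\nu\ge t$ on $A'$ and $\nu\le t$ off $A'$. Then
$$
t\delta+\int(\nu-t)_+\,dQ\le\alpha\delta,
$$
so $t\le\alpha$. The function $\tilde\nu=(\nu-t)_+/(1-t)$ has values in $[0,1]$ and satisfies $\int\tilde\nu\,dQ\le\delta(\alpha-t)/(1-t)$. Also $1-\nu\ge(1-t)(1-\tilde\nu)$. By the Neyman–Pearson lemma,
$$
\int(1-\nu)\,dy\ge(1-t)\,L_Q\Big(\frac{\delta(\alpha-t)}{1-t}\Big)\ge\Lambda_Q .\qquad∎
$$

### B.5 Proof of Theorem 4.8

**Encoding.** For $d\ge m$, let $X$ consist of $G$ and $d-m$ further independent standard Gaussian coordinates. Let $Y=\pm(1-\sqrt U)$ with an independent fair sign. Under $\mathcal D_0$, the encoded law is $\mathcal N(0,I_d)\otimes\triangle$. Consider a ball-valid method, and suppose that it and the encoding run in time $2^{m^b}$ with $b<1$.

**A forced tilt of the outcome.** Apply Lemma 4.5 to $H_w=\{V>0\}$. This event has probability $1/2>\delta$ given $w$, and also probability $1/2$ given $G$. We obtain
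$$
\mathbb E\int_0^1\mu(G,u)\,\omega_G(u)\,du\le\alpha+4/m .
$$
Put $\Delta(g,u)=\mathbf 1\{u<\alpha\}-\mu(g,u)$ and $s=\mathbb E\int|\Delta|\,du$. The norm condition in Lemma B.1(b) fails with probability $O(1/m)$. That lemma first gives $\mathbb E\int\Delta\,\omega_G\,du\ge c/\sqrt m-O(1/m)$, and then
$$
\mathbb E\int\Delta\,du\ge\frac{c-Cs}{\sqrt m}-O(1/m). \tag{11}
$$

**Length bound.** Substituting $|y|=1-\sqrt u$ shows that the expected length is $\mathbb E\int(1-\mu)u^{-1/2}du$, while $L_\triangle(\alpha)=\int_\alpha^1u^{-1/2}du$. Both $\Delta$ and $u^{-1/2}-\alpha^{-1/2}$ have the sign of $\alpha-u$. The excess length is therefore
$$
\mathbb E\int\Delta\,u^{-1/2}du=\alpha^{-1/2}\,\mathbb E\int\Delta\,du+\mathbb E\int|\Delta|\,\big|u^{-1/2}-\alpha^{-1/2}\big|\,du .
$$
We have $|u^{-1/2}-\alpha^{-1/2}|\ge|u-\alpha|/2$ and $|\Delta|\le1$. By rearrangement and Jensen's inequality, the last term is at least $s^2/8$. Also $s^2/8-C\alpha^{-1/2}s/\sqrt m\ge-O(1/m)$. With (11), the excess length is at least $c'/\sqrt m$ for large $m$, where $c'>0$ depends only on $\alpha$.

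Now suppose a method as in the theorem exists. Run it with $\varepsilon=c'/(2\sqrt m)$ and $d=\lceil\varepsilon^{-p}\rceil$, which is at least $m$ for large $m$. Its running time is $\exp(O(m^{\kappa/2}\log m))\le2^{m^b}$ for some $b<1$. Its excess length is then at least $2\varepsilon$, a contradiction. ∎
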